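# Counting the minima of the mean squared error of a kernel density estimator: sharp limits for the smooth bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean squared error $M_y$ of a kernel density estimator at a point $y$ can have several local minima in the bandwidth. Bose and Dutta found by simulation that their smooth bootstrap reproduces them. We determine how far this can hold for the Gaussian kernel, over a sufficiently large Hölder ball of densities of order $\beta>0$ that are bounded below at $y$. Minima count as distinct *wells* if $M_y$ at least doubles between them. The largest possible number of wells at sample size $n$ is asymptotic to $(\log n)^2/\{\pi^2(2\beta+1)\}$. A single density attains this along a subsequence. If the wells must be present for all large $n$, the sharp constant is one quarter as large. No test can distinguish, uniformly over the class, an asymptotically maximal number of wells from one well. A uniformly valid lower confidence bound can asymptotically certify at most the fraction $2\beta/(2\beta+1)$ of the maximal number. A thresholded smooth bootstrap, with a pilot kernel of suitable order, attains this fraction.

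**Keywords and Phrases:** Kernel density estimator, MSE, multiple minima, smooth bootstrap, minimax lower bound.

**AMS Subject Classification:** 62G07, 62G09, 62G20.

## 1 INTRODUCTION

Let $X_1,\dots,X_n$ be a random sample from a density $f$, and consider the estimator

$$K_n(y)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{y-X_i}{h}\Big).$$

Write $B_y(h)$, $V_y(h)$ and $M_y(h)$ for its bias, variance and mean squared error. A local bandwidth is usually chosen by minimizing an estimate of $M_y$, so the shape of this curve matters.

The usual asymptotic approximation to $M_y$ has one minimum, but the exact curve may have more. Sain and Scott (1996, 2002) and Hazelton (1998) studied the additional minima that arise where the bias vanishes. Marron and Wand (1992) found multiple minima in the exact integrated error, and Hall and Marron (1991) analysed those of the cross-validation criterion. We know of no earlier sharp bound on the number of minima of $M_y$, or on the number that can be detected from data.

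Bose and Dutta (2009) proposed a smooth bootstrap estimator $M_y^*$ with a freely chosen pilot kernel. They bounded its relative error along one bandwidth sequence at a time. Their simulations, with the Gaussian kernel, suggest a stronger property: $M_y^*$ follows the multiple minima of $M_y$, which the plug-in estimator cannot do.

In this paper we find the limits of that property. Theorems 1 and 2 show how many pronounced minima there can be. Theorem 3 shows that no estimator reproduces their number uniformly over a Hölder class. Theorem 4 shows how many can be certified, and that a smooth bootstrap reaches this limit. The results are stated in Section 3, the examples are constructed in Section 4, and the proofs are in Section 5.

Our upper bounds count zeros of a bounded analytic function. Dytso et al. (2020) and Polyanskiy and Wu (2020) used this approach for Gaussian mixtures as functions of location, and the latter obtained the correct order from a sinusoidal example. We work in the variable $\log h$, where zeros force small values as in Newman (1964). Sharp constants come from an energy inequality of the kind used in potential theory, and from examples whose frequency varies linearly in $\log h$. The use of lower confidence bounds for a count follows Donoho (1988).

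## 2 NOTATION AND ASSUMPTIONS

By translation we take $y=0$. Let $\phi$ be the standard normal density, $\phi_h(x)=\phi(x/h)/h$ and $R=\int\phi^2$. For $K=\phi$,

$$B_y(h)=\int\phi_hf-f(0),\qquad V_y(h)=\frac1n\Big\{\int\phi_h^2f-\Big(\int\phi_hf\Big)^2\Big\},\qquad M_y=V_y+B_y^2. \tag{2.1}$$

A *chain of $k$ wells* is a sequence $0<h_1<h_1'<h_2<\dots<h_{k-1}'<h_k$ such that

$$M_y(h_j')\ge2\max\{M_y(h_j),M_y(h_{j+1})\},\qquad 1\le j<k. \tag{2.2}$$

The *number of wells* $W_n(f)\ge1$ is the supremum of such $k$. Between consecutive points $h'_j$ there is a local minimum of $M_y$ at most half as high as the value at either point. Thus $W_n$ counts pronounced minima and ignores small ripples.

Fix $\beta>0$ and put

$$\ell=\log n,\quad b=\beta+\tfrac12,\quad \lambda=n^{-1/(2\beta+1)},\quad c_\beta=\frac1{\pi^2(2\beta+1)},\quad d_\beta=\frac{2\beta}{2\beta+1}\,c_\beta .$$

Let $r=\lceil\beta\rceil-1$. The norm $\|g\|_\beta$ is the maximum of the supremum norms of $g,\dots,g^{(r)}$ and the Hölder seminorm of $g^{(r)}$ of order $\beta-r$.

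**Assumption A** (on the density). $f$ belongs to the class $\mathcal F(\beta,L)$ of densities with $\|f\|_\beta\le L$ and $f(0)\ge1/L$. Here $L\ge L_0(\beta)$, a constant specified in Section 4.

**Assumption B** (on the kernel). $K=\phi$.

**Assumption C** (on the pilot kernel). $K^0$ and its derivative are continuous, bounded and square integrable. Also $\int(1+|x|^\beta)|K^0|<\infty$, $\int K^0=1$, and $\int x^jK^0=0$ for $1\le j\le r$.

The smooth bootstrap estimators $B_y^*$, $V_y^*$ and $M_y^*$ are obtained by replacing $f$ in (2.1) with

$$K_n^0(x)=\frac1{n\lambda}\sum_{i=1}^nK^0\Big(\frac{x-X_i}\lambda\Big).$$

**Remark 1.** These are the estimators of Bose and Dutta with their two pilot bandwidths equal, except that $K^0$ may take negative values. For $\beta\le2$ one may use $K^0=\phi$. A density with $f(y)>0$ that satisfies their Assumption A, with $s=2$, lies in $\mathcal F(2+p,L)$ for some $L$.

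## 3 MAIN RESULTS

We begin with the exact curve.

**Theorem 1.** *Under Assumptions A and B,*

$$\lim_{n\to\infty}\ \sup_{f\in\mathcal F(\beta,L)}\frac{W_n(f)}{(\log n)^2}=c_\beta .$$

The density in Theorem 1 may change with $n$. For a fixed density there are two different constants.

**Theorem 2.** *Under Assumptions A and B,*

$$\max_{f\in\mathcal F(\beta,L)}\ \limsup_{n\to\infty}\frac{W_n(f)}{(\log n)^2}=c_\beta
\qquad\text{and}\qquad
\sup_{f\in\mathcal F(\beta,L)}\ \liminf_{n\to\infty}\frac{W_n(f)}{(\log n)^2}=\frac{c_\beta}4 .$$

**Estimating the number of wells.** An estimator of $M_y$ that reproduced its wells would also estimate their number. In the minimax sense, no estimator of that number improves asymptotically on a constant.

**Theorem 3.** *Under Assumptions A and B there are $f_n,\tilde f_n\in\mathcal F(\beta,L)$ such that $W_n(f_n)\sim c_\beta(\log n)^2$, $W_n(\tilde f_n)=1$ for all large $n$, and the total variation distance between the two laws of $(X_1,\dots,X_n)$ tends to zero. Consequently*

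$$\inf_{\hat W}\ \sup_{f\in\mathcal F(\beta,L)}E_f|\hat W-W_n(f)|\sim\tfrac12c_\beta(\log n)^2,$$

*where the infimum is over all estimators.*

**Certifying wells.** It is still possible to report some of the wells reliably. Put $S^*=\max(M_y^*,0)^{1/2}$ and $\tau=\ell\lambda^\beta$. Define $W_n^*$ in the same way as $W_n$, but use only bandwidths $h\ge\lambda$ and replace (2.2) by

$$S^*(h_j')-\tau>\sqrt2\,\big[\max\{S^*(h_j),S^*(h_{j+1})\}+\tau\big]. \tag{3.1}$$

**Theorem 4.** *Let Assumptions A and B hold.*

*(i) Suppose that statistics $\hat W_n$ satisfy*

$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F(\beta,2L)}P_f\{\hat W_n>W_n(f)\}\le\alpha. \tag{3.2}$$

*Then for every $\varepsilon>0$,*

$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F(\beta,L)}P_f\{\hat W_n>(d_\beta+\varepsilon)(\log n)^2\}\le\alpha .$$

*(ii) Under Assumption C, $W_n^*$ satisfies (3.2) with $\alpha=0$. There are $f_n\in\mathcal F(\beta,L)$ under which $W_n^*/(\log n)^2\to d_\beta$ in probability.*

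The last result shows the roles of curvature and of the Gaussian kernel.

**Proposition 1.** *(i) Under Assumptions A and B, if $\beta>2$ and $f''(y)\ne0$, then $\limsup_nW_n(f)<\infty$.*

*(ii) If $K$ is instead the Epanechnikov kernel $\frac34(1-x^2)_+$ and $L\ge L_0(\beta)$, then $\sup_{f\in\mathcal F(\beta,L)}W_n(f)\ge cn^{1/(2\beta+4)}$ for some $c>0$ and all large $n$.*

**Remark 2.** Our results do not contradict the theorems or simulations of Bose and Dutta. For $\beta>2$, our examples with many wells have $f''(y)=0$, which their bound on the relative error of the bias excludes. The results are also asymptotic. For their choice $s=p=2$ we have $c_4=1/(9\pi^2)$ and $d_4/c_4=8/9$, and $c_4(\log n)^2$ is below one at $n=500$.

## 4 PRESCRIBING THE BIAS

From now on we use the variable $t=-\log h$ and write $B(t)$, $V(t)$, $M(t)$ for the functions in (2.1). For complex $z$ we write $t=\operatorname{Re}z$. Positive constants $c,C$ may depend on $\beta$, $L$, $K^0$ and fixed auxiliary parameters, but not on $n$ or $f$. The sample size is taken large enough, uniformly in $f$.

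Let $\|g\|_*=\|g\|_\beta+\sup_xx^2|g(x)|$. The next lemma realizes a suitable analytic function as the bias of a perturbation.

**Lemma 1.** *Let $a>\pi/4$ and $\beta'>\beta$. Let $H$ be entire and real on the real line, with*

$$|H(z)|\le A\min(e^{-\beta't},e^{3t})\qquad\text{for }|\operatorname{Im}z|\le a. \tag{4.1}$$

*Then there is a real function $g$ with $g(0)=0$, $\int g=0$ and $\|g\|_*\le CA$, such that $\int\phi_hg=H(-\log h)$ for all $h>0$. The constant $C$ depends only on $a,\beta,\beta'$.*

Fix an even, infinitely differentiable density $f_0$ that is nonincreasing on $[0,\infty)$, constant on $[-1,1]$, and a positive multiple of $x^{-2}$ for $|x|\ge2$. Its bias $B_0$ is nondecreasing in $t$, and

$$-\exp(-e^{2t}/2)\le B_0(t)\le0. \tag{4.2}$$

Choose $L_0$ so that $f_0\in\mathcal F(\beta,L_0-1)$. There is $\eta_0\in(0,1)$ such that $f_0+g\in\mathcal F(\beta,L)$ whenever $g(0)=0$, $\int g=0$ and $\|g\|_*\le\eta_0$. For $g$ as in Lemma 1, this density has bias $B_0+H$.

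Given $0<\varepsilon<1/2$, put $a=\pi/4+\varepsilon$ and $\beta'=\beta+\varepsilon$. For $\sigma\in\{0,\frac12\}$ and $T\ge0$, put $\mu=\beta'+\sigma$ and

$$H_{\sigma,T}(z)=e^{\sigma z-\mu T}\cos\Big(\frac{\mu(T-z)^2}{2a}\Big)\exp(-e^{-z}-e^{z-T}). \tag{4.3}$$

When $|\operatorname{Im}z|\le a$, the cosine has modulus at most $e^{\mu|T-t|}$. Hence

$$|H_{\sigma,T}(z)|\le e^{-\beta't}\,e^{2\mu(t-T)_+}\exp\{-(e^{-t}+e^{t-T})\cos a\}.$$

Since $\cos a>0$, condition (4.1) holds with $A$ independent of $T$.

On $[0,T]$ the last factor in (4.3) lies in $[e^{-2},1]$. Consecutive zeros of the cosine there are a bounded distance apart, and between them the cosine reaches $\pm1$. For $0\le u\le T$, the number of its zeros in $[u,T]$ is

$$\frac{\mu(T-u)^2}{2\pi a}+O(1). \tag{4.4}$$

## 5 PROOF OF THEOREMS

**Proof of Lemma 1.** The transform $\hat H(\zeta)=\int H(t)e^{\zeta t}dt$ is analytic for $-3<\operatorname{Re}\zeta<\beta'$. Moving the line of integration to $\operatorname{Im}z=\pm a$ gives

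$$|\hat H(\zeta)|\le CAe^{-a|\operatorname{Im}\zeta|},\qquad-2\le\operatorname{Re}\zeta\le\beta .$$

Let $\chi(\zeta)=2^{\zeta/2}\Gamma((1+\zeta)/2)/\sqrt\pi$, so that $\int\phi_h(x)|x|^\zeta dx=\chi(\zeta)h^\zeta$ for $\operatorname{Re}\zeta>-1$. The function $1/\chi$ is entire. By Stirling's formula its modulus is at most $C(1+|\zeta|)^Ce^{\pi|\operatorname{Im}\zeta|/4}$ in the same strip. Since $a>\pi/4$, the ratio $\hat H/\chi$ decays exponentially there. For $x\ne0$ define

$$g(x)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=0}\frac{\hat H(\zeta)}{\chi(\zeta)}|x|^\zeta d\zeta .$$

This function is real by conjugate symmetry. Fubini's theorem and Fourier inversion give $\int\phi_hg=H(-\log h)$.

Moving the contour to $\operatorname{Re}\zeta=\beta$ or $-2$ and differentiating, we obtain

$$|g^{(j)}(x)|\le CA\min(|x|^{\beta-j},|x|^{-2-j}),\qquad0\le j\le r+1 .$$

Thus $g$ extends to a $C^r$ function with $g(0)=0$. Integrating the bound for $j=r+1$ gives the Hölder condition, so $\|g\|_*\le CA$. Finally, $\int g=\lim_{h\to\infty}\sqrt{2\pi}\,hH(-\log h)=0$. □

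For the upper bounds we first pass from wells of $M$ to critical points of $B$. A *ridge* of a chain is a closed interval between consecutive points $-\log h_j$. A chain of $k$ wells has $k-1$ ridges, with disjoint interiors. The *height* of a ridge is the maximum of $|B|$ on it. For $0<\delta\le1$, divide the line into *cells* $I_k=[k\delta,(k+1)\delta]$, $k\in\mathbb Z$. Put $v(t)=Rf(0)e^t/n$ and $t_0=\log(20L)$, and let $\mathcal K$ index the cells that meet $[-t_0,\ell]$.

**Lemma 2.** *Let Assumptions A and B hold.*

*(i) $V(t)\le Ce^t/n$ for all $t$. As $t\to\infty$, $V(t)/v(t)\to1$ and $B(t)\to0$, uniformly in $f$ and $n$.*

*(ii) Fix a sufficiently small $\delta$, and call a ridge narrow if it lies in one cell $I_k$ with $k\in\mathcal K$. All but $C\ell$ ridges of any chain are narrow. A narrow ridge $[s,s']\subset I_k$ of height $\rho$ satisfies*

$$\rho\ge ce^{(k\delta-\ell)/2},\qquad\max\{|B(s)|,|B(s')|\}\le\rho/\sqrt2. \tag{5.1}$$

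*In particular, its interior contains a critical point of $B$, and the oscillation of $B$ on $I_k$ is at least $\rho/4$.*

**Proof of Lemma 2.** Part (i) follows from (2.1), $f\le L$, $f(0)\ge1/L$ and $|f(x)-f(0)|\le L|x|^{\min(\beta,1)}$.

The last two inequalities also give $f\ge1/(2L)$ on a fixed interval $[-x_0,x_0]$. Therefore

$$nV_y(h)\ge\frac1{2L}\min_u\int_{-x_0}^{x_0}(\phi_h-u)^2 .$$

The minimum is positive, continuous in $h$, and asymptotic to $R/h$ as $h\to0$. Hence $V(t)\ge ce^t/n$ for $t\ge-t_0-1$. Differentiating (2.1) gives $n|V'(t)|\le C(e^t+1)$. So $\log V$ is uniformly Lipschitz on this half-line. For small $\delta$, $V$ therefore varies by a factor of at most $4/3$ on each $I_k$, $k\in\mathcal K$.

If $t\le-t_0$, then $0\le K_n(0)\le f(0)/20$, so $0.9f(0)^2\le M(t)\le f(0)^2$. If $t\ge\ell$, then $v(t)\ge R/L$, so $M=(1+o(1))v$ with $v$ increasing. Neither half-line can contain a ridge. A ridge that is not narrow must therefore have an endpoint of some $I_k$, $k\in\mathcal K$, in its interior. There are at most $C\ell$ such ridges.

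Let $u$ be the point of a narrow ridge supplied by (2.2). Then

$$B(u)^2\ge2B(s)^2+2V(s)-V(u)\ge2B(s)^2+V(u)/2,$$

and likewise for $s'$. This proves (5.1). □

The next lemma shows that many critical points force a small oscillation. It does not involve $n$.

**Lemma 3.** *Let $\kappa>4/\pi^2$ and $q=\lceil\beta/2\rceil$, and fix a sufficiently small $\delta$. For each $f\in\mathcal F(\beta,L)$ there are numbers $m_k\ge0$ and $P_k\ge cm_k$, $k\in\mathbb Z$, with the following properties.*

*(i) If $B$ has $N\ge q$ critical points in the interior of $I_k$, then*

$$N\le m_k+q\qquad\text{and}\qquad\operatorname{osc}_{I_k}B\le Ce^{-\beta k\delta-P_k}.$$

*(ii) Put $\nu_k=m_k/P_k$, with $\nu_k=0$ if $m_k=0$. For every nonincreasing $w\ge0$ on $[0,\infty)$,*

$$\sum_{k\ge0}w(k\delta)\nu_k\le\kappa\int_0^\infty w+Cw(0).$$

**Proof of Lemma 3.** Choose $a_0<\pi/4$ with $1/(\pi a_0)<\kappa$. Let $Q$ be the Taylor polynomial of $f$ at zero of degree $r$. Then $|f(x)-Q(x)|\le L|x|^\beta$, and for suitable coefficients $b_j$,

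$$B(t)=\sum_{1\le j<q}b_je^{-2jt}+\int e^t\phi(xe^t)\{f(x)-Q(x)\}dx .$$

For $|\vartheta|<\pi/4$ we have $|\phi(xe^{t+i\vartheta})|=\phi(xe^t\sqrt{\cos2\vartheta})$. The integral therefore extends analytically to $|\operatorname{Im}z|<\pi/4$, and is $O(e^{-\beta t})$ on every smaller strip.

Define $F_1=B'$, $F_{j+1}=F_j'+2jF_j$ and $F=F_q$. These operations annihilate the finite sum. Cauchy's estimates then give

$$|e^{\beta z}F(z)|\le C,\qquad|\operatorname{Im}z|<a_0. \tag{5.2}$$

Also $F\not\equiv0$. Otherwise $B_y$ would be a bounded polynomial in $h^2$, although its limits at zero and infinity differ.

Let $m_k$ be the number of distinct zeros of $F$ in the interior of $I_k$. For $x>0$ put

$$\gamma(x)=-\log\tanh\frac{\pi x}{4a_0}=2\sum_{i=1,3,5,\dots}\frac1i\exp\Big(-\frac{i\pi x}{2a_0}\Big), \tag{5.3}$$

where $i$ is a summation index. Define

$$\gamma_j=\gamma((|j|+1)\delta),\qquad P_k=\sum_{j\in\mathbb Z}\gamma_{k-j}m_j\ \ge\gamma_0m_k .$$

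For real $u$, the map $z\mapsto\tanh\{\pi(z-u)/(4a_0)\}$ takes the strip in (5.2) conformally onto the unit disc and sends $u$ to zero. By Jensen's formula, an analytic function bounded by $C$ on the disc has modulus at zero at most $C$ times the product of the moduli of its zeros. Hence

$$\sup_{I_k}|F|\le Ce^{-\beta k\delta-P_k}. \tag{5.4}$$

In particular, $P_k$ is finite.

(i) We have $F_{j+1}=e^{-2jt}(e^{2jt}F_j)'$. By Rolle's theorem, $F_j$ has at least $N-j+1\ge1$ zeros in the interior of $I_k$ for $1\le j\le q$. This gives $N\le m_k+q$. Integrating from a zero of $F_j$ gives $\sup_{I_k}|F_j|\le C\sup_{I_k}|F_{j+1}|$ for $j<q$. Thus $\operatorname{osc}_{I_k}B\le C\sup_{I_k}|F|$, and (5.4) applies.

(ii) By (5.3), $(\gamma_j)$ is a positive combination of sequences $x^{|j|}$ with $0<x<1$. The form $\langle u,u'\rangle=\sum_{j,k}\gamma_{k-j}u_ju'_k$ is therefore positive semidefinite. Let $\nu$ be the restriction of $(\nu_k)$ to $0\le k<J$, and let $S$ be its sum. Using $2/(P_jP_k)\le P_j^{-2}+P_k^{-2}$ and symmetry, we get

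$$\langle\nu,\nu\rangle\le\sum_{0\le k<J,\ m_k>0}\frac{m_k}{P_k^2}\sum_j\gamma_{k-j}m_j=S .$$

Put $G_p=\sum_{|j|\le p}\gamma_j$, and let $u$ be the indicator of $\{-p,\dots,J-1+p\}$. Then $\langle\nu,u\rangle\ge G_pS$ and $\langle u,u\rangle\le(J+2p)G_\infty$. The Cauchy–Schwarz inequality yields

$$S\le(J+2p)G_\infty/G_p^2 .$$

By (5.3), $\delta G_\infty\to2\int_0^\infty\gamma=\pi a_0$ as $\delta\to0$. For small $\delta$ we can therefore fix $p$ with $G_\infty/G_p^2\le\kappa\delta$. It follows that $\sum_{0\le k\delta\le x}\nu_k\le\kappa x+C$ for all $x\ge0$. Integrating over the level sets of $w$ proves (ii). □

For $\sigma\in\{0,\frac12\}$, let $N_\sigma(x)$ be the number of critical points of $B$ interior to those cells $I_k$, $k\in\mathcal K$, on which $\operatorname{osc}B\ge e^{\sigma k\delta-x}$. Also put

$$Z_\sigma(x)=\sum_{k\ge0}m_k\,\mathbf 1\{P_k+(\beta+\sigma)k\delta\le x\}.$$

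**Lemma 4.** *In the setting of Lemma 3, for $1\le x\le\ell$,*

$$N_\sigma(x)\le Z_\sigma(x+C)+C\ell\le\frac{\kappa x^2}{2(\beta+\sigma)}+C'\ell .$$

**Proof of Lemma 4.** Cells with fewer than $q$ critical points contribute $O(\ell)$ in total. By Lemma 3(i), any other cell counted in $N_\sigma(x)$ satisfies $P_k+(\beta+\sigma)k\delta\le x+C$ and contributes at most $m_k+q$. Only boundedly many of these cells have $k<0$, and for them $m_k\le CP_k=O(\ell)$. This proves the first inequality.

Each term of $Z_\sigma(x)$ is at most $\nu_k\{x-(\beta+\sigma)k\delta\}_+$. Lemma 3(ii) now gives the second. □

**Proof of Theorem 1.** By Lemmas 2 and 4,

$$W_n(f)\le N_{1/2}(\ell/2+C)+C\ell\le\frac{\kappa\ell^2}{8b}+C'\ell. \tag{5.5}$$

Letting $\kappa\downarrow4/\pi^2$ gives the upper bound.

For the lower bound, fix $\varepsilon$ and take $\sigma=\frac12$ in (4.3), so that $\mu=b+\varepsilon$. Choose $T$ by $e^{-\mu T}=\ell^2n^{-1/2}$. Let $g_n$ correspond, through Lemma 1, to $H_n=H_{1/2,T}/\ell$. Then $\|g_n\|_*=O(1/\ell)$, so $f_n=f_0+g_n\in\mathcal F(\beta,L)$.

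Consider any density in $\mathcal F(\beta,L)$ whose bias satisfies

$$|B-H_n|\le2/n\quad\text{on }[\sqrt\ell,T]. \tag{5.6}$$

By (4.2), $f_n$ is such a density. At zeros of the cosine in this interval, $M(t)\le Ce^t/n$. At points where the cosine equals $\pm1$, $M(t)\ge c\ell^2e^t/n$. Neighbouring points are a bounded distance apart, so they form a chain. Since $T\sim\ell/(2\mu)$, (4.4) gives

$$W_n\ge(1+o(1))\frac{\ell^2}{8\pi a\mu}. \tag{5.7}$$

As $\varepsilon\downarrow0$, $1/(8\pi a\mu)\to c_\beta$. □

**Proof of Theorem 2.** *The upper limit.* By Theorem 1 it suffices to give one example. Take $\varepsilon_j\downarrow0$ and $n_0=1$. Let $g_{[j]}$ be the perturbation just constructed, with parameters $\varepsilon_j$ and $n_j$. Choose $n_j>n_{j-1}$ inductively, so large that:

- $\|g_{[j]}\|_*\le2^{-j}\eta_0/n_{j-1}$;
- the bias of $f_0+\sum_{i<j}g_{[i]}$ has modulus at most $1/n_j$ for $t\ge\sqrt{\log n_j}$;
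- (5.6) implies (5.7) at $n_j$, with the factor $1+o(1)$ at least $1-\varepsilon_j$.

The second requirement can be met because, by (4.2) and (4.3), that bias decays doubly exponentially in $t$.

The density $f=f_0+\sum_jg_{[j]}$ lies in $\mathcal F(\beta,L)$. The terms after the $j$th change its bias by at most $1/n_j$. So (5.6) holds at every $n_j$, and $\limsup W_n(f)/\ell^2=c_\beta$.

*The lower limit.* Fix $f$ and write $Z=Z_{1/2}$, which does not depend on $n$. We have $(P_k+bk\delta)^2\ge4bk\delta P_k$. Apply Lemma 3(ii) with $w(t)=\mathbf 1\{t\le X/b\}/\max(1,t)$. As $X\to\infty$,

$$\int_1^X\frac{Z(x)}{x^3}dx\le O(1)+\sum_{1\le k\delta\le X/b}\frac{m_k}{2(P_k+bk\delta)^2}
\le O(1)+\frac1{8b}\sum_{1\le k\delta\le X/b}\frac{\nu_k}{k\delta}\le\frac\kappa{8b}\log X+O(1).$$

Hence there are $x_j\to\infty$ with $Z(x_j)\le(\kappa/(8b)+o(1))x_j^2$. By (5.5) and Lemma 4, $W_n(f)\le Z(\ell/2+C)+C\ell$. For each $j$ take the largest $n$ with $\ell/2+C\le x_j$. Then $\ell\sim2x_j$, and $Z$ is nondecreasing, so

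$$\liminf_nW_n(f)/\ell^2\le\kappa/(32b).$$

The right side tends to $c_\beta/4$ as $\kappa\downarrow4/\pi^2$.

For sharpness, keep $a$ and $\beta'$ as in Section 4, put $\mu=b+\varepsilon$, and define

$$H(z)=\eta\,e^{-(\beta'+\mu)z}\cos\Big(\frac{\mu z^2}{2a}\Big)\exp(-e^{-z}).$$

The cosine has modulus at most $e^{\mu|t|}$ on the strip, so (4.1) holds with $A=C\eta$. For small fixed $\eta$, Lemma 1 gives a density in $\mathcal F(\beta,L)$ with bias $B_0+H$.

For $t\ge0$, the amplitude of $H$ divided by $(e^t/n)^{1/2}$ is at least $c\sqrt n\,e^{-2\mu t}$. This ratio is at least $c\ell$ for $t\le T=(\ell/2-\log\ell)/(2\mu)$. As before, the zeros of the cosine in $[\sqrt\ell,T]$ give a chain, now for every large $n$. Their number is asymptotic to

$$\frac{\mu T^2}{2\pi a}\sim\frac{\ell^2}{32\pi a\mu}.$$

Letting $\varepsilon\downarrow0$ gives the constant $c_\beta/4$. □

Both statistical lower bounds use a perturbation that the data cannot detect and that shifts the whole bias curve. Fix a smooth $\psi$ supported in $[-1,1]$, with $\psi(0)=1$ and $\int\psi=0$. Put $\theta=\lambda^\beta/\ell$.

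**Lemma 5.** *Let $f\in\mathcal F(\beta,L)$, $0\le u\le\theta$ and $\tilde f=f+u\psi(\cdot/\lambda)$. Then $\tilde f\in\mathcal F(\beta,2L)$ and $\|\tilde f-f\|_\beta\le C/\ell$. The total variation distance between the two sample laws is at most $C/\ell$. The bias $\tilde B$ of $\tilde f$ satisfies*

$$|\tilde B(t)-B(t)+u|\le C\ell^{-1}(e^t/n)^{1/2}\quad\text{for all }t. \tag{5.8}$$

**Proof of Lemma 5.** The norm bound follows by scaling. Since $f\ge1/(2L)$ on $[-\lambda,\lambda]$, $\tilde f$ is a density, and it belongs to $\mathcal F(\beta,2L)$. Moreover,

$$\int(\tilde f-f)^2\le C\theta^2\lambda=C/(n\ell^2).$$

The chi-square divergence for one observation is at most $2L$ times this quantity. The Kullback–Leibler divergence for the sample is therefore at most $C/\ell^2$, and Pinsker's inequality applies. The left side of (5.8) equals $|\int\phi_h(\tilde f-f)|$, so the Cauchy–Schwarz inequality proves (5.8). □

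**Proof of Theorem 3.** Fix $\varepsilon$, take $f_n$ from the proof of Theorem 1, and put $\tilde f_n=f_n+\theta\psi(\cdot/\lambda)$. Both densities converge to $f_0$ in $\|\cdot\|_\beta$, so both belong to $\mathcal F(\beta,L)$. By Lemma 5 the total variation distance between their sample laws tends to zero.

Since $\mu>b$ and $\theta=n^{-1/2+1/(4b)}/\ell$,

$$\sup_{t\in\mathbb R}|H_n(t)|\le\ell n^{-1/2}e^{T/2}\le\ell n^{-1/2+1/(4\mu)}=o(\theta).$$

By (5.8), the bias of $\tilde f_n$ is therefore $B_0(t)-\theta+o(\theta)+o((e^t/n)^{1/2})$, uniformly in $t$. For $t\le\sqrt\ell$ we have $e^t/n=o(\theta^2)$. For $t>\sqrt\ell$ we have $B_0=o(\theta)$, and the variance is $(1+o(1))v$. The mean squared error under $\tilde f_n$ is thus $(1+o(1))U(t)$ uniformly in $t$, where

$$U(t)=\begin{cases}(|B_0(t)|+\theta)^2,&t\le\sqrt\ell,\\ \theta^2+v(t),&t>\sqrt\ell.\end{cases}$$

The first piece is nonincreasing and the second is increasing. Hence $U(u)\le\max\{U(s),U(s')\}$ whenever $s<u<s'$. So (2.2) is impossible, and $W_n(\tilde f_n)=1$. Letting $\varepsilon$ decrease to zero sufficiently slowly with $n$ gives the required sequences.

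For any estimator, the sum of its risks at $f_n$ and $\tilde f_n$ is at least $W_n(f_n)-1$ times one minus the total variation distance. This proves the minimax lower bound. By Theorem 1, the constant estimator $c_\beta\ell^2/2$ attains it asymptotically. □

**Proof of Theorem 4(i).** We apply Lemmas 2–4 to the class $\mathcal F(\beta,2L)$. Let $f\in\mathcal F(\beta,L)$ have bias $B$. Put $J=\lceil\ell\rceil$ and

$$u_i=i\theta/J,\qquad f_{[i]}=f+u_i\psi(\cdot/\lambda),\qquad1\le i\le J .$$

Choose a longest chain for each $f_{[i]}$. Call a narrow ridge *low* if its height is at most $\theta/(3J)$. We show that one of these chains has only $O(\ell)$ low ridges.

Consider a low ridge of $f_{[i]}$, of height $\rho$, lying in $I_k$. By (5.1) and (5.8), the bias of $f_{[i]}$ differs from $B-u_i$ by at most $\rho/100$ on $I_k$. The maximum of $|B-u_i|$ on the ridge is therefore between $0.99\rho$ and $1.01\rho$, while its endpoint values are at most $0.72\rho$. So the interior of the ridge contains a critical point $x$ of $B$, and

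$$|B(x)-u_i|<\frac{\theta}{2J},\qquad\operatorname{osc}_{I_k}B\ge\rho/4\ge ce^{(k\delta-\ell)/2}.$$

Different ridges of one chain give different points $x$. Different chains also give different points, because the levels $u_i$ are $\theta/J$ apart. All these points are counted by $N_{1/2}(\ell/2+C)$ for the single density $f$, and this number is $O(\ell^2)$ by Lemma 4. Hence some $f_{[i]}$ has $O(\ell)$ low ridges.

By Lemma 2, its other narrow ridges number at most $N_0(\log(12J/\theta))$, computed for $f_{[i]}$. Since $\log(12J/\theta)=\beta\ell/(2\beta+1)+O(\log\ell)$, Lemma 4 gives

$$W_n(f_{[i]})\le\frac{\kappa\beta}{2(2\beta+1)^2}\ell^2+O(\ell\log\ell).$$

For $\kappa$ close to $4/\pi^2$ and large $n$, this is at most $(d_\beta+\varepsilon)\ell^2$, uniformly in $f$. By Lemma 5,

$$P_f\{\hat W_n>(d_\beta+\varepsilon)\ell^2\}\le P_{f_{[i]}}\{\hat W_n>W_n(f_{[i]})\}+C/\ell .$$

Condition (3.2) completes the proof. □

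**Proof of Theorem 4(ii).** Let $\Delta=\sup_{h\ge0}|\int\phi_h(K_n^0-f)|$, where $h=0$ means evaluation at zero. We first show that $E\Delta\le C\lambda^\beta$ uniformly over $\mathcal F(\beta,2L)$.

Taylor's formula and Assumption C give $\sup|EK_n^0-f|\le C\lambda^\beta$. Put $K^0_\lambda=K^0(\cdot/\lambda)/\lambda$ and $\xi_h=\int\phi_h(K_n^0-EK_n^0)$. Then $\xi_h$ is a centred sample mean with kernel $\phi_h*K^0_\lambda$, and

$$\partial_h(\phi_h*K^0_\lambda)=(\partial_h\phi_h)*K^0_\lambda=-\int u\phi(u)(K^0_\lambda)'(\cdot-hu)\,du .$$

These two expressions bound the $L_2$ norm of the derivative by $C\min(h^{-3/2},\lambda^{-3/2})$. Since $f$ is bounded,

$$E\sup_h|\xi_h|\le E|\xi_0|+\int_0^\infty E|\partial_h\xi_h|\,dh\le C(n\lambda)^{-1/2}=C\lambda^\beta .$$

Markov's inequality now gives $P(\Delta>\tau/4)\le C/\ell$.

Suppose $\Delta\le\tau/4$. We have $|B_y^*-B_y|\le2\Delta$. The identity $\phi_h^2=(R/h)\phi_{h/\sqrt2}$ gives $|V_y^*-V_y|\le C/(n\lambda)=C\lambda^{2\beta}$ for $h\ge\lambda$. Consequently

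$$\sup_{h\ge\lambda}|S^*(h)-M_y(h)^{1/2}|\le2\Delta+C\lambda^\beta\le\tau. \tag{5.9}$$

Under (5.9), condition (3.1) implies (2.2), so $W_n^*\le W_n(f)$. This proves (3.2) with $\alpha=0$.

For attainment, take $\sigma=0$ in (4.3) and choose $T$ by $e^{-\beta'T}=\ell^3\lambda^\beta$. Lemma 1 gives $f_n\in\mathcal F(\beta,L)$ with bias $B_0+H_{0,T}/\ell$. Since $T\le\log(1/\lambda)$, the interval $[\sqrt\ell,T]$ corresponds to bandwidths $h\ge\lambda$. On this interval $M^{1/2}\le C\lambda^\beta$ at zeros of the cosine, while $M^{1/2}\ge c\ell\tau$ where the cosine equals $\pm1$. Under (5.9), these points satisfy (3.1). By (4.4), with probability tending to one,

$$W_n^*\ge(1+o(1))\frac{\beta^2\ell^2}{2\pi a\beta'(2\beta+1)^2}.$$

The coefficient of $\ell^2$ tends to $d_\beta$ as $\varepsilon\downarrow0$. Let $\varepsilon$ decrease sufficiently slowly with $n$. Part (i) supplies the matching upper bound. □

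**Proof of Proposition 1.** (i) As $t\to\infty$, $B(t)\sim f''(0)e^{-2t}/2$. By Lemma 2(i) there is $t_1$, independent of $n$, beyond which $M$ is within ten per cent of the convex function $v(t)+f''(0)^2e^{-4t}/4$. No ridge lies in $[t_1,\infty)$, so every ridge meets $(-t_0,t_1)$. As in Lemma 2, boundedly many of them are not narrow. The narrow ones contain distinct critical points of $B$ in $[-t_0-1,t_1+1]$. These are finite in number, because $B$ is analytic, nonconstant and independent of $n$.

(ii) Let $\psi_1$ be smooth, supported in $[1/4,3/4]$, and equal to one on $[1/3,2/3]$. For $\omega\ge1$ put $S(x)=\eta\omega^{-\beta-2}\psi_1(x)\cos\omega x$. Let $g$ be the even function equal to $(S'(x)/x)'$ for $x>0$, with $g(0)=0$. Then $\int g=0$ and $\|g\|_*\le C\eta$, so $f_0+g\in\mathcal F(\beta,L)$ for small fixed $\eta$.

For $h\le1$, $f_0$ contributes no bias under the Epanechnikov kernel. Integration by parts gives

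$$B_y(h)=\frac3{2h^3}\int_0^h(h^2-x^2)g(x)\,dx=\frac{3S(h)}{h^3}.$$

On $[1/3,2/3]$ we have $V_y\le C/n$. Take $\omega=c_1n^{1/(2\beta+4)}$ with $c_1$ sufficiently small. The zeros and extrema of $\cos\omega h$ in this interval then form a chain of $\omega/(3\pi)+O(1)$ wells. □
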